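\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vp}{\boldsymbol{p}}
\newcommand{\vq}{\boldsymbol{q}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vth}{\boldsymbol{\theta}}
\newcommand{\vzero}{\boldsymbol{0}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mJ}{\mathbf{J}}
\newcommand{\mK}{\mathbf{K}}
\newcommand{\mL}{\mathbf{L}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\St}{\tilde{\mathbf{S}}}
\newcommand{\Sd}{\mathbf{S}_{\dagger}}
\newcommand{\dpdth}{\frac{\partial \vp}{\partial \vth}}
\newcommand{\dqdth}{\frac{\partial \vq}{\partial \vth}}
\newcommand{\dpdv}{\frac{\partial \vp}{\partial \vv}}
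\newcommand{\dqdv}{\frac{\partial \vq}{\partial \vv}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\begin{document}
\title{A Short Proof of the Power Factor Condition for Estimating Complex Power Injections\\from Voltage Magnitudes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many sensors in electric power networks report voltage magnitudes but no phase angles. Talkington, Turizo, Grijalva, Fernandez, and Molzahn showed that, in the linearized power flow model, voltage magnitude perturbations determine both the active and the reactive power perturbations if the bus power factors are fixed and close enough to each other. Their proof inverts the power flow Jacobian blockwise, factors the result, and applies a Neumann series. This paper gives a proof of a few lines that needs none of these steps. It rests on one observation: a perturbation that the magnitudes do not detect moves only the angles. The proof covers every form of the original bound and removes the assumption that the active power-to-angle block of the Jacobian is positive definite, or even invertible. The same observation gives a necessary and sufficient condition. A two-bus network shows which hypotheses matter.
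\end{abstract}

\begin{IEEEkeywords}
Power flow Jacobian, voltage sensitivities, power factor, phaseless observability, null space
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{V}{oltage} sensitivity matrices describe how the bus voltage magnitudes of a power network respond to small changes in the active and reactive power injections. They are blocks of the inverse power flow Jacobian, and they are of particular use in distribution systems, where phase angles are seldom measured. Inference without angles has been studied both for recovering unmetered injections from smart meter data \cite{bhela} and for recovering the angles themselves from magnitudes and injections \cite{phase}.

In a network with $n$ PQ buses, the magnitudes supply $n$ equations for $2n$ unknown injection perturbations. Fixing the bus power factors supplies $n$ more. The main theorem of Talkington \emph{et al.} \cite[Thm.~1]{source} states that the combined system has exactly one solution when the spread of the power factors is below an explicit bound. The proof in \cite{source}, which is the only earlier one that we know of, computes the sensitivity matrices by a Schur complement. It then multiplies them by further matrices until only the angle blocks of the Jacobian remain, and inverts the outcome by a Neumann series.

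We show that the sensitivity matrices never need to be computed. For a square linear system, it is enough to examine the case where the measured magnitudes do not change. In that case the magnitude columns of the Jacobian are multiplied by zero, so the angle blocks are the only ones present from the start. This way of treating a block of an inverse matrix is classical: it underlies the nullity theorem of Gustafson \cite{gustafson} and Fiedler and Markham \cite{fiedler}. We do not invoke that theorem or any result of \cite{source}.

The contributions of this paper are:
\begin{enumerate}
\item A short, self-contained proof of \cite[Thm.~1]{source}, with the same conclusion and one hypothesis fewer.
\item As by-products, a necessary and sufficient condition in terms of the angle blocks, and a line-by-line test that places no bound on the spread of the power factors.
\end{enumerate}

Section~\ref{sec:prelim} fixes the model. The whole proof of the main theorem is in Section~\ref{sec:sufficient}, and it applies to arbitrary networks, radial or meshed. The by-products in Sections~\ref{sec:exact} and~\ref{sec:lines} and the case study in Section~\ref{sec:case} are not used in that proof. Equation and theorem numbers quoted from \cite{source} refer to its arXiv version.

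\section{Preliminaries}
\label{sec:prelim}

\subsection{The Newton-Raphson Power Flow}
Let $\vv,\vth,\vp,\vq\in\R^n$ be the voltage magnitudes, phase angles, and net active and reactive power injections at the PQ buses. The slack voltages are held fixed. Around an operating point, the linearized power flow equations are
\begin{equation}
\label{eq:nr}
\renewcommand{\arraystretch}{1.4}
\Delta\vx\triangleq
\begin{bmatrix}\Delta\vp\\ \Delta\vq\end{bmatrix}
=\underbrace{\begin{bmatrix}\dpdth&\dpdv\\ \dqdth&\dqdv\end{bmatrix}}_{\triangleq\,\mJ}
\begin{bmatrix}\Delta\vth\\ \Delta\vv\end{bmatrix}.
\end{equation}
When the Jacobian $\mJ$ is nonsingular, the voltage magnitude sensitivity matrix $\St=[\,\mS^v_p\ \ \mS^v_q\,]\in\R^{n\times 2n}$ is defined as the last $n$ rows of $\mJ^{-1}$. The phaseless model is then
\begin{equation}
\label{eq:phaseless}
\Delta\vv=\St\,\Delta\vx .
\end{equation}

\subsection{Perturbations at Fixed Power Factors}
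A bus with power factor $\alpha_i\in(0,1]$ has $q_i=k_ip_i$, where $k_i\triangleq\pm\alpha_i^{-1}\sqrt{1-\alpha_i^2}$ and the sign distinguishes lagging from leading operation. Let $\mK\triangleq\operatorname{diag}(k_1,\dots,k_n)$. We call $\Delta\vx$ \emph{admissible} if it preserves these relations, that is, if
\begin{equation}
\label{eq:admissible}
\Delta\vq=\mK\,\Delta\vp .
\end{equation}
The admissible perturbations form an $n$-dimensional subspace of $\R^{2n}$. On it, \eqref{eq:phaseless} reads $\Delta\vv=\Sd\Delta\vp$, where $\Sd\triangleq\mS^v_p+\mS^v_q\mK$.

\begin{remark}
Uniqueness in \cite[Thm.~1]{source} means uniqueness among admissible perturbations, or equivalently, invertibility of $\Sd$. The restriction \eqref{eq:admissible} enters there through \cite[Lemma~4]{source}. It cannot be omitted, because $\St$ has more columns than rows.
\end{remark}

\section{Estimation Conditions}
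\label{sec:conditions}
Section~\ref{sec:sufficient} states and proves the main theorem, and Section~\ref{sec:compare} compares the proof with the earlier one. Sections~\ref{sec:exact} and~\ref{sec:lines} draw two further conclusions from the same idea.

\subsection{Sufficient condition}
\label{sec:sufficient}
Let $k_{\max}$ and $k_{\min}$ be the largest and smallest of the $k_i$, and let $\Delta k\triangleq k_{\max}-k_{\min}$. Following \cite{source}, define
\begin{equation}
\label{eq:M}
\Delta\mK\triangleq k_{\max}\mI-\mK,\qquad
\mM\triangleq k_{\max}\dpdth-\dqdth .
\end{equation}

\begin{assumption}
\label{as:J}
The Jacobian $\mJ$ is nonsingular.
\end{assumption}

The corresponding assumption in \cite{source} also requires $\dpdth$ to be positive definite. We make no such requirement.

\begin{assumption}
\label{as:bound}
The matrix $\mM$ is nonsingular and, in the spectral norm,
\begin{equation}
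\label{eq:weak}
\norm{\mM^{-1}\Delta\mK\dpdth}_2<1 .
\end{equation}
\end{assumption}

This is \cite[eq.~(36)]{source}, the least restrictive form of the bound given there. The other two forms, \cite[eqs.~(37), (38)]{source}, both say that
\begin{equation}
\label{eq:strong}
\Delta k\,\norm{\mM^{-1}}_2\norm{\dpdth}_2<1,
\end{equation}
which implies \eqref{eq:weak} because $\norm{\Delta\mK}_2=\Delta k$. All three forms presuppose that $\mM^{-1}$ exists. The next theorem therefore contains \cite[Thm.~1]{source}.

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{as:J} and~\ref{as:bound}, for every $\Delta\vv\in\R^n$ there is exactly one admissible $\Delta\vx\in\R^{2n}$ such that $\Delta\vv=\St\Delta\vx$.
\end{theorem}

\begin{proof}
The matrix $\St$ maps the $n$-dimensional space of admissible perturbations linearly into $\R^n$, so it suffices to show that an admissible $\Delta\vx$ with $\St\Delta\vx=\vzero$ is zero. For such a vector, the last $n$ entries of $\mJ^{-1}\Delta\vx$ vanish. Call the first $n$ entries $\Delta\vth$. Multiplying by $\mJ$ gives
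\begin{equation}
\label{eq:angles}
\Delta\vp=\dpdth\Delta\vth,\qquad \Delta\vq=\dqdth\Delta\vth .
\end{equation}
Since $\Delta\vq=\mK\Delta\vp$, it follows that
\begin{equation}
\label{eq:key}
\mM\Delta\vth=k_{\max}\Delta\vp-\Delta\vq=\Delta\mK\,\Delta\vp=\Delta\mK\dpdth\Delta\vth .
\end{equation}
Thus $\Delta\vth$ is left unchanged by $\mM^{-1}\Delta\mK\dpdth$, which by \eqref{eq:weak} shortens every nonzero vector. Hence $\Delta\vth=\vzero$, and \eqref{eq:angles} gives $\Delta\vx=\vzero$.
\end{proof}

\subsection{Comparison with the Neumann series proof}
\label{sec:compare}
The statement of the condition, including the matrices in \eqref{eq:M}, is due to \cite{source}. The proof given there has four stages:
\begin{enumerate}
\item invert $\dpdth$, and express $\mS^v_q$ and $\mS^v_p$ through the inverse of its Schur complement \cite[eqs.~(29)--(31)]{source};
\item substitute these expressions into $\Sd$, and rearrange the product $(\mS^v_q)^{-1}\Sd\dpdth$ into $\mM\big(\mI-\mM^{-1}\Delta\mK\dpdth\big)$ \cite[eqs.~(32)--(35)]{source};
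\item invert the last factor by a Neumann series;
\item remove the outer factors to return to $\Sd$.
\end{enumerate}
Stages 1, 2, and 4 are replaced here by \eqref{eq:angles}, which is just \eqref{eq:nr} with $\Delta\vv=\vzero$. This is the main saving. It is also why the hypothesis on $\dpdth$ disappears: that hypothesis served only to make the block elimination possible. Stage 3 is replaced by the standard remark that a strict contraction fixes no nonzero vector. The only outside fact used is that an injective linear map between spaces of the same finite dimension is bijective.

\begin{remark}
The proof is unchanged if the spectral norm in \eqref{eq:weak} is replaced by any induced norm, or if $k_{\max}$ is replaced by any real number in both definitions in \eqref{eq:M}.
\end{remark}

\subsection{Necessary and sufficient condition}
\label{sec:exact}
Keeping the angles as the unknowns is equally effective when $\Delta\vv\neq\vzero$. Define
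\begin{equation}
\label{eq:L}
\mL\triangleq\mK\dpdth-\dqdth .
\end{equation}

\begin{theorem}
\label{thm:exact}
Let Assumption~\ref{as:J} hold and let $\Delta\vv\in\R^n$. Then \eqref{eq:nr} puts the admissible solutions $\Delta\vx$ of \eqref{eq:phaseless} in one-to-one correspondence with the solutions $\Delta\vth$ of
\begin{equation}
\label{eq:recover}
\mL\,\Delta\vth=\left(\dqdv-\mK\dpdv\right)\Delta\vv .
\end{equation}
In particular, there is exactly one admissible solution if and only if $\mL$ is nonsingular.
\end{theorem}

\begin{proof}
By the definition of $\St$, a vector $\Delta\vx$ solves \eqref{eq:phaseless} if and only if it has the form \eqref{eq:nr} for some $\Delta\vth$. This $\Delta\vth$ is unique because $\mJ$ is nonsingular. Substituting \eqref{eq:nr} into \eqref{eq:admissible} turns admissibility into the square system \eqref{eq:recover}.
\end{proof}

When $\dpdth$ is invertible, the last assertion can also be read off from the identity \cite[eq.~(33)]{source}.

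\subsection{Line-by-line condition}
\label{sec:lines}
So far, nothing about the entries of $\mJ$ has been used. Now suppose that they come from the AC power flow equations
\begin{equation}
\label{eq:ac}
p_i+jq_i=\sum_{l}v_iv_l\,Y_{il}^*\,e^{j(\theta_i-\theta_l)},\qquad i=1,\dots,n,
\end{equation}
where $l$ runs over the PQ and slack buses, every $v_l$ is positive, and the $Y_{il}$ are the entries of the bus admittance matrix. Call $l\neq i$ a \emph{neighbor} of $i$ if $Y_{il}\neq0$, and in that case write $Y_{il}=-|Y_{il}|e^{-j\psi_{il}}$. For an ordinary line, $\psi_{il}$ is the angle of the series impedance. Let $\beta_i\triangleq\arctan k_i$, so that $\cos\beta_i=\alpha_i$.

\begin{corollary}
\label{cor:lines}
Let Assumption~\ref{as:J} hold, and suppose that a chain of neighbors leads from each PQ bus to a slack bus. If
\begin{equation}
\label{eq:lines}
\cos(\theta_i-\theta_l+\psi_{il}-\beta_i)>0
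\end{equation}
for every PQ bus $i$ and every neighbor $l$ of $i$, then the conclusion of Theorem~\ref{thm:main} holds.
\end{corollary}

\begin{proof}
See the Appendix.
\end{proof}

For example, \eqref{eq:lines} holds in a network of any size if every $\psi_{il}$ lies in $[20^\circ,80^\circ]$, every $\beta_i$ lies in $[0^\circ,60^\circ]$, and neighboring voltage angles differ by less than $10^\circ$. The power factors may then range from $0.5$ to $1$.

The proof combines two known tools. One is the phase-shifted sine form of lossy power flows, as used in \cite{dorfler}. The other is the maximum-entry argument for diagonally dominant matrices \cite{taussky}. Related angle limits are used in \cite{park} to determine the phase angles from active power injections.

\section{Case Study}
\label{sec:case}
Consider one PQ bus joined by a lossless line of unit reactance to a slack bus with magnitude $1$ and angle $0$. Here $p=v\sin\theta$ and $q=v^2-v\cos\theta$, so
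\begin{equation}
\mJ=\begin{bmatrix}v\cos\theta&\sin\theta\\ v\sin\theta&2v-\cos\theta\end{bmatrix}.
\end{equation}
With $k=q/p$, we have $\Delta k=0$ and
\begin{equation}
\mM=\mL=v(k\cos\theta-\sin\theta),\qquad \Sd=\mM/\det\mJ .
\end{equation}
Table~\ref{tab:two} lists three operating points, chosen to give exact arithmetic.

\begin{table}[t]
\renewcommand{\arraystretch}{1.4}
\tabcolsep=0.12cm
\caption{Exact values for the two-bus network}
\label{tab:two}
\centering
\begin{tabular}{|c||c|c|c||c|c|c|c|}
\hline
\textbf{Case}&$v$&$(\cos\theta,\sin\theta)$&$k$&$\partial p/\partial\theta$&$\det\mJ$&$\mM$&$\Sd$\\
\hline
A&$1$&$(0,1)$&$1$&$0$&$-1$&$-1$&$1$\\
\hline
B&$5/4$&$(4/5,3/5)$&$3/4$&$1$&$5/4$&$0$&$0$\\
\hline
C&$1$&$(4/5,3/5)$&$1/3$&$4/5$&$3/5$&$-1/3$&$-5/9$\\
\hline
\end{tabular}
\end{table}

In Case A, Theorem~\ref{thm:main} applies although $\partial p/\partial\theta=0$, so that the Schur complement used in \cite{source} does not exist. The theorem is therefore strictly more general than the original.

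In Case B, $\mJ$ is nonsingular, $\partial p/\partial\theta>0$, and $\Delta k=0$, yet uniqueness fails. The existence of $\mM^{-1}$ is therefore a real part of the hypothesis, both here and in \cite{source}.

In Case C, Theorem~\ref{thm:main} applies and both $\mM$ and $\Sd$ are negative. The property $\mM\succ0$ indicated in \cite[eq.~(34)]{source} is thus neither automatic nor needed. Likewise, the condition $\Sd\succ0$ of \cite[Thm.~2]{source} is necessary for uniqueness only if it is read as nonsingularity.

\section{Limitations and Future Work}
Like the original theorem, these results concern the linearized model at one operating point, with $\mK$ known exactly. They guarantee a unique estimate, but they do not bound its error when the magnitudes are noisy or the power factors drift. In addition, we have not evaluated \eqref{eq:lines} on benchmark networks. Error bounds based on \eqref{eq:recover}, and a numerical comparison of \eqref{eq:lines} with \eqref{eq:weak}, are natural next steps.

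\section{Conclusion}
This paper gave a short proof that voltage magnitude perturbations determine complex power perturbations under the power factor condition of \cite{source}. An undetected perturbation moves only the angles, and the condition makes that angle movement a fixed vector of a strict contraction, hence zero. The argument needs no block inversion, no series, and no definiteness assumption.

\appendix[Proof of Corollary~\ref{cor:lines}]
\begin{proof}
By Theorem~\ref{thm:exact}, it suffices to show that $\mL$ is nonsingular. We have $\alpha_i(k_ip_i-q_i)=-\operatorname{Im}\{e^{-j\beta_i}(p_i+jq_i)\}$, so \eqref{eq:ac} gives
\begin{multline}
\alpha_i(k_ip_i-q_i)=-v_i^2\operatorname{Im}\{e^{-j\beta_i}Y_{ii}^*\}\\
+\sum_{l}v_iv_l|Y_{il}|\sin(\theta_i-\theta_l+\psi_{il}-\beta_i),
\end{multline}
where the sum is over the neighbors of $i$. Let $\vu\in\R^n$, and set $u_l=0$ at the slack buses. Differentiating with respect to the angles in the direction $\vu$, with the magnitudes and $\mK$ held constant, gives
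\begin{equation}
\label{eq:laplacian}
\alpha_i(\mL\vu)_i=\sum_{l}w_{il}(u_i-u_l),
\end{equation}
where $w_{il}\triangleq v_iv_l|Y_{il}|\cos(\theta_i-\theta_l+\psi_{il}-\beta_i)$ is positive by \eqref{eq:lines}.

Suppose that $\mL\vu=\vzero$ with $\vu\neq\vzero$. After a change of sign if needed, the largest entry $\mu$ of $\vu$ is positive. At a PQ bus with $u_i=\mu$, the terms of the sum in \eqref{eq:laplacian} are nonnegative and add to zero, so $u_l=\mu$ at every neighbor $l$. Following a chain of neighbors to a slack bus gives $\mu=0$, a contradiction.
\end{proof}

\end{document}
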